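\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cost}{\mathit{Cost}}
\newcommand{\Approx}{\mathit{Approx}}

\begin{document}

\title{A Short Proof of the Approximation Ratios for the Human-Robot Task Allocation, Sequencing and Scheduling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the guarantees for the algorithm of Hari, Nayak and Rathinam, which routes and schedules $k\geq 2$ robots that share one depot and $m$ human operators. Travel times are symmetric and satisfy the triangle inequality. The three ratios, $\frac72-\frac{5}{2k}$ for $m=1$, $\frac52-\frac1k$ for $m\geq k$ and $\frac72-\frac1k$ for $2\leq m<k$, follow by substituting three pairs of numbers into one inequality. Only the guarantee of Christofides' algorithm is used without proof. The same argument shows that a variant which builds one solution instead of two has ratio $\frac72-\frac{m+4}{2k}$ whenever $m<k$.
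\end{abstract}

\section{Introduction}

This article concerns a team of $k$ robots that leave a depot to carry out tasks at a set of targets. A task can proceed only while one of $m$ remote human operators attends to it. Each robot therefore divides its mission between traveling, working and waiting for an operator. One must choose routes and a timetable that bring the last robot home as early as possible. Hari, Nayak and Rathinam \cite{HNR} call this the Task Allocation, Sequencing and Scheduling Problem (TASSP).

Such problems occur in supervised inspection and surveillance. Murray and Park \cite{Murray} and Peters et al.\ \cite{Peters} use mathematical programming to plan routes together with operator schedules. Cai et al.\ \cite{Cai} schedule one operator for robots whose task sequences are fixed in advance.

The TASSP contains two classical NP-hard problems. If tasks take no time, it is the min-max multiple Traveling Salesman Problem (TSP). Frederickson, Hecht and Kim \cite{FHK} approximate this problem within $\frac52-\frac1k$ by cutting a Christofides tour \cite{Chr} into $k$ pieces. If travel takes no time, it is parallel machine scheduling, for which Graham \cite{Graham} analyzed the greedy rule.

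The algorithm $\Approx$ of \cite{HNR} combines these two methods. Its analysis there, the only one known to us, takes five lemmas and treats each ratio separately. For $m=1$, it uses a refined form of the bound in \cite{FHK}. For $m\geq k$, it reduces the TASSP to a second min-max TSP. For $2\leq m<k$, it transfers the preceding result by comparing optimal costs for different numbers of operators.

The contribution of this article is one argument that covers all three ratios, for the same algorithm. We charge a robot a price $\lambda$ per unit of its own processing time and a price $\theta$ per unit of work done by the operators. This bounds its mission time by a quantity that tour splitting controls directly, and each ratio becomes a choice of $(\lambda,\theta)$. The reduction, the comparison between different values of $m$ and the min-max TSP optima are no longer needed. A fourth choice of prices leads to a variant with a better ratio for $2\leq m<k$ (Section~\ref{sec:variant}).

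The ingredients are not new. Charging waiting time to busy operators is Graham's idea, and our Lemma~\ref{lem:price} extends \cite[Lemma~1]{HNR}, which is its case $(\lambda,\theta)=(1-\frac1m,\frac1m)$. Folding processing times into the edges, and the lower bounds behind our Lemma~\ref{lem:opt}, also appear in \cite{HNR}. The splitting bound is due to \cite{FHK}. What we add is to leave the prices free and to match $\lambda$ to the weights used in cutting the tour. We prove each of these ingredients below.

\section{Problem Statement}\label{sec:problem}

Let $T$ be a set of $n\geq1$ targets, let $d$ be the depot, and put $V:=T\cup\{d\}$. The travel times $c(i,j)\geq0$ on $V$ are symmetric and obey the triangle inequality. The task at target $i$ takes time $p_i\geq0$. Put $p_d:=0$ and $P:=\sum_{i\in T}p_i$.

There are $k\geq2$ robots and $m\geq1$ operators. A \emph{route} $F$ starts at $d$, visits a possibly empty sequence of distinct targets, and ends at $d$. Its travel time is $c(F)$, and the total processing time of its targets is $p(F)$. A \emph{tour} is a route through all the targets.

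A solution gives each robot $r\in\{1,\dots,k\}$ a route $F_r$ and a timetable starting at time $0$, such that
\begin{itemize}
\item every target lies on exactly one route,
\item every task is processed without interruption while its robot is at the target, and
\item no more than $m$ tasks are in process at once.
\end{itemize}
The \emph{mission time} of a robot is the time at which it finishes its route. The cost $\Cost(S)$ of a solution $S$ is its largest mission time, and $\OPT$ is the least possible cost. As in \cite{HNR}, an algorithm has \emph{approximation ratio} $\alpha$ if it runs in polynomial time and always returns a solution of cost at most $\alpha\,\OPT$.

\section{Algorithms for the TASSP}\label{sec:alg}

The \emph{greedy heuristic} turns $k$ routes into a solution. Every robot follows its route without pausing, except that it waits at a target while all the operators are busy. Any rule may be used to break ties.

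The routes come from a weight $w$ that depends on a parameter $\lambda\in[0,1]$. Put $w(i,i):=0$ and
\[
w(i,j):=c(i,j)+\tfrac{\lambda}{2}(p_i+p_j)\qquad(i\neq j).
\]
This weight is symmetric, and it inherits the triangle inequality from $c$ because $p\geq0$. A route enters and leaves each of its targets once, so
\begin{equation}\label{eq:w}
w(F)=c(F)+\lambda\,p(F).
\end{equation}
For any such weight, Christofides' algorithm \cite{Chr} finds in $O(n^3)$ steps a tour whose weight is at most $\frac32$ times that of every other tour. Let $H_\lambda$ be the tour that it finds for $w$.

A tour $H$ is cut by the rule of \cite{FHK}, which is also restated in \cite[Sec.~4.3]{Prasad}. Let $\rho:=\max_{i\in T}w(d,i)$, let $s(i)$ be the weight of the part of $H$ from $d$ to target $i$, and put
\[
\tau_r:=\rho+\tfrac rk\bigl(w(H)-2\rho\bigr),\qquad r=0,\dots,k.
\]
These numbers are nondecreasing, since $w(H)\geq2\rho$ by the triangle inequality. Robot $r$ visits, in the order of $H$, the targets with $\tau_{r-1}<s(i)\leq\tau_r$. The left condition is dropped for $r=1$, and the right one for $r=k$. Let $S(H,\lambda)$ be the solution that the greedy heuristic produces from these routes.

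In this notation, the algorithm $\Approx$ of \cite{HNR} reads as follows.
\begin{itemize}
\item \textbf{Algorithm 1}: Compute $S_1:=S(H_0,0)$. Here $w=c$.
\item \textbf{Algorithm 2}: Compute $S_2:=S(H_1,1)$. Here $w$ is the modified travel time $\hat c$ of \cite{HNR}.
\item Return the cheaper of $S_1$ and $S_2$.
\end{itemize}

\begin{theorem}[Hari, Nayak and Rathinam \cite{HNR}]\label{thm:main}
For the TASSP of Section~\ref{sec:problem}, $\Approx$ has approximation ratio
\[
\begin{cases}
\frac72-\frac{5}{2k}&\text{if } m=1,\\[3pt]
\frac52-\frac1k&\text{if } m\geq k,\\[3pt]
\frac72-\frac1k&\text{if } 2\leq m<k.
\end{cases}
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}

$\Approx$ runs in polynomial time, since it calls Christofides' algorithm twice, cuts each tour in one pass, and simulates $O(n)$ arrivals and task completions. To bound its cost, call a pair $(\lambda,\theta)$ with $\lambda\in[0,1]$ \emph{admissible} if
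\[
\lambda+\theta\geq1,\quad\text{and also}\quad\theta m\geq1\ \text{ when } m<k.
\]
In particular, $\theta\geq0$.

\begin{lemma}\label{lem:price}
Let $(\lambda,\theta)$ be admissible. If the greedy heuristic is applied to routes $F_1,\dots,F_k$ that partition $T$, then the mission time of robot $r$ is at most $w(F_r)+\theta P$.
\end{lemma}

\begin{proof}
Charge robot $r$ at rate $1$ while it travels and at rate $\lambda$ while it works. In addition, charge it at all times at rate $\theta$ for each busy operator. By \eqref{eq:w}, the total charge is $w(F_r)+\theta P$. It suffices to show that the rate is at least $1$ throughout the mission. This is clear while the robot travels. While it works, some operator is busy, so the rate is at least $\lambda+\theta\geq1$. While it waits, $m$ other robots occupy the operators, so $m<k$ and the rate is $\theta m\geq1$.
\end{proof}

The second lemma records what an optimal solution tells us.

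\begin{lemma}\label{lem:opt}
For every $\lambda\in[0,1]$, we have $P\leq m\,\OPT$, $2\rho\leq\OPT$ and
\begin{equation}\label{eq:tour}
w(H_\lambda)\leq\tfrac32\bigl(k\,\OPT-(1-\lambda)P\bigr).
\end{equation}
\end{lemma}

\begin{proof}
In an optimal solution, $m$ operators do $P$ units of work by time $\OPT$, which gives the first bound. Each of its routes $F$ has $c(F)+p(F)\leq\OPT$, that is, $w(F)\leq\OPT-(1-\lambda)p(F)$. Every target $i$ lies on such a route, so $2w(d,i)\leq w(F)\leq\OPT$. Joining the $k$ routes and skipping the intermediate visits to $d$ gives a tour of weight at most $k\,\OPT-(1-\lambda)P$. Christofides' guarantee now gives \eqref{eq:tour}.
\end{proof}

The routes cut from any tour $H$ satisfy
\begin{equation}\label{eq:split}
w(F_r)\leq\tfrac1k\,w(H)+\bigl(1-\tfrac1k\bigr)\,2\rho .
\end{equation}
This is the splitting bound of \cite{FHK}, and the Appendix proves it in a few lines. Together with Lemma~\ref{lem:price} and $2\rho\leq\OPT$, it gives, for every admissible pair,
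\begin{equation}\label{eq:any}
\Cost(S(H,\lambda))\leq\tfrac1k\,w(H)+\bigl(1-\tfrac1k\bigr)\OPT+\theta P.
\end{equation}
Taking $H=H_\lambda$ and inserting \eqref{eq:tour}, we obtain
\begin{equation}\label{eq:master}
\Cost(S(H_\lambda,\lambda))\leq\bigl(\tfrac52-\tfrac1k\bigr)\OPT+\bigl(\theta-\tfrac{3(1-\lambda)}{2k}\bigr)P.
\end{equation}
Now substitute the following admissible pairs.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ccccc}
\toprule
Case & $(\lambda,\theta)$ & Solution & Last term of \eqref{eq:master} & Ratio\\
\midrule
$m=1$ & $(0,1)$ & $S_1$ & $(1-\frac{3}{2k})P$ & $\frac72-\frac{5}{2k}$\\
$m\geq k$ & $(1,0)$ & $S_2$ & $0$ & $\frac52-\frac1k$\\
$2\leq m<k$ & $(1,\frac1m)$ & $S_2$ & $P/m$ & $\frac72-\frac1k$\\
\bottomrule
\end{tabular}
\end{center}
The last column follows from $P\leq m\,\OPT$, where the first row also uses $1-\frac{3}{2k}\geq0$. Since $\Approx$ returns the cheaper of $S_1$ and $S_2$, Theorem~\ref{thm:main} is proved.\hfill$\square$

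\section{A Single-Tour Variant}\label{sec:variant}

This section is not needed for Theorem~\ref{thm:main}. The pair in the last row of the table overcharges a working robot, because $\lambda+\theta>1$. Lowering $\lambda$ until $\lambda+\theta=1$ removes the excess. It also helps to compute the tour from the travel times alone, so that Christofides' factor $\frac32$ does not multiply the processing times.

\begin{theorem}\label{thm:variant}
Consider the TASSP of Section~\ref{sec:problem}. Put $\lambda:=1$ if $m\geq k$, and $\lambda:=1-\frac1m$ if $m<k$. The algorithm that returns $S(H_0,\lambda)$ has approximation ratio
\[
\begin{cases}
\frac52-\frac1k&\text{if } m\geq k,\\[3pt]
\frac72-\frac{m+4}{2k}&\text{if } m<k.
\end{cases}
\]
\end{theorem}

\begin{proof}
The running time is polynomial as before, and the pair $(\lambda,1-\lambda)$ is admissible. Lemma~\ref{lem:opt} with parameter $0$ gives $c(H_0)\leq\frac32(k\,\OPT-P)$, and $w(H_0)=c(H_0)+\lambda P$ by \eqref{eq:w}. Hence \eqref{eq:any} yields
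\[
\Cost(S(H_0,\lambda))\leq\bigl(\tfrac52-\tfrac1k\bigr)\OPT+\bigl(1-\lambda-\tfrac{3-2\lambda}{2k}\bigr)P.
\]
If $m\geq k$, the coefficient of $P$ is negative. If $m<k$, it equals $\frac1m\bigl(1-\frac{m+2}{2k}\bigr)$, which is nonnegative because $m+2\leq k+1\leq2k$. The last term is then at most $\bigl(1-\frac{m+2}{2k}\bigr)\OPT$, and the stated ratio follows.
\end{proof}

This ratio equals that of Theorem~\ref{thm:main} when $m=1$ or $m\geq k$, and is smaller by $\frac{m+2}{2k}$ otherwise. For the teams $(k,m)=(3,2)$ and $(4,3)$ simulated in \cite{HNR}, the guarantee drops from $\frac{19}{6}$ to $\frac52$ and from $\frac{13}{4}$ to $\frac{21}{8}$, respectively. These improved bounds concern the variant, not $\Approx$.

\section{Conclusions}

For symmetric travel times obeying the triangle inequality and $k\geq2$ robots, the three guarantees of $\Approx$ are instances of the single inequality \eqref{eq:master}. The charging argument behind it also shows that one tour, cut once, matches or improves all three. We have not shown that any of these ratios is tight. For fixed $m$, the bound of Theorem~\ref{thm:variant} still tends to $\frac72$ as $k$ grows, and it would be interesting to lower this limit.

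\section{Appendix - The Splitting Bound}

We prove \eqref{eq:split}, following \cite{FHK}. An empty route has weight $0$, so let $u$ and $v$ be the first and last targets of $F_r$. Then
\[
w(F_r)=\bigl[w(d,u)-s(u)\bigr]+\bigl[s(v)+w(v,d)\bigr].
\]
The first bracket is at most $\rho-\tau_{r-1}$. For $r>1$ this holds because $s(u)>\tau_{r-1}$, and for $r=1$ both sides are $0$. The second bracket is at most $\tau_r+\rho$. For $r<k$ this holds because $s(v)\leq\tau_r$, and for $r=k$ both sides are $w(H)$. Therefore
\[
w(F_r)\leq2\rho+\tau_r-\tau_{r-1}=2\rho+\tfrac1k\bigl(w(H)-2\rho\bigr),
\]
which is \eqref{eq:split}.\hfill$\square$

\end{document}
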